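# Optimal Accuracy Of Reversed Gradient Correction For EPI-MRI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an image can be recovered from two noisy, oppositely distorted echo planar acquisitions. Let the dimension be $d\in\{2,3\}$, let the image lie in $H^s$ and the field inhomogeneity in $H^\beta$, with $s,\beta\ge1$, and let $\varepsilon$ be the level of Gaussian white noise. Where the image is bounded away from zero, the minimax squared $L^2$ error is of order
$$\varepsilon^{4s/(2s+D)},\qquad D=d+(3-2\beta)_+ .$$
Thus an unknown field leaves the rate unchanged exactly when it has at least $3/2$ derivatives. For the $H^1$ fields of the usual variational model, it costs one full dimension. The rate is attained by adding an explicit term to the conventional correction formula and smoothing. We also show that the loss is caused by the acquisition protocol. For $H^1$ fields and sufficiently smooth images, three distortion strengths in 2D and six in 3D restore the rate for undistorted data.

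## 1. Introduction

Echo Planar Imaging (EPI) is the fast acquisition technique behind most functional and diffusion MRI. Its images are distorted by inhomogeneities of the magnetic field. In the model of Chang and Fitzpatrick [4], the inhomogeneity moves signal along the phase encoding direction and preserves its mass. Reversing that direction reverses the displacement.

Reversed gradient methods estimate the field from such a pair of images and then undo the distortion. Examples are TOPUP [1], the variational method of Macdonald and Ruthotto [13], and recent methods using one-dimensional optimal transport [5, 10]. In [13], the field is modeled as an $H^1$ function whose derivative along the phase encoding direction is bounded by one. Quality is assessed there by the agreement of the two corrected images. Agreement does not measure the distance to the true image, and we know of no result on how small that distance can be made.

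In this paper, we determine the order of this distance. For 3D images and $H^1$ fields, the minimax squared errors are as follows.

| Target | Data | Squared error |
|---|---|---|
| image | field known (classical) | $\varepsilon^{4s/(2s+3)}$ |
| image | reversed gradient pair | $\varepsilon^{4s/(2s+4)}$ |
| image, $s>3$ | six acquisitions | $\varepsilon^{4s/(2s+3)}$ |
| field | reversed gradient pair | $\varepsilon$ |

The loss in the second row has a simple cause. The two acquisitions are matched by accumulating mass along each image column. An undetectable amount of mass near one end of a column therefore shifts the matching along the whole column. If the field oscillates, this shift produces a ripple in the recovered image. Nevertheless, for $s>2$ the image can be recovered at a faster rate than the field used to correct it.

The closest earlier work is statistical. Up to a change of variables, the field is the conditional quantile comparator of Givens, Reeve, Liu, and Reluga [7]. Our rate for the field is a white noise counterpart of their bounds, although we need it in a stronger norm. In each column, the image is the Wasserstein barycenter of the two acquisitions. Rates for barycenters are studied in [3, 12, 14], in transport or quantile metrics, and [14] also uses an oscillating quantile function in its constructions. Such metrics do not control the density in $L^2$. We know of no earlier minimax rate for the density when it may be smoother than the transport maps.

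Our estimator follows the one-step principle of semiparametric statistics [2]. Thresholds in the smoothness of a nuisance function are known from other problems, such as [11], where they come from second-order bias. The threshold found here comes from the variance of the first-order term.

Section 2 sets up the model. Section 3 estimates the field. Section 4 proves the main result, Theorem 2. Section 5 treats additional acquisitions, and Section 6 concludes.

## 2. Mathematical Formulation

In this section, we add noise to the forward model of [4, 13], define the risks, and recall the benchmark of a known field.

Let $d\in\{2,3\}$. Write points as $(x,y)\in\mathbb R\times\mathbb R^{d-1}$, where $x$ is the phase encoding coordinate, and let $\Omega_p=(-p,p)^d$. An acquisition is described by its signed distortion strength $t$, which is proportional to the effective echo spacing. The image $I$, the field $b$, and the distorted image $I_t$ satisfy
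$$I_t(x+tb(x,y),y)\,\bigl(1+t\,\partial_xb(x,y)\bigr)=I(x,y).$$
Equivalently, $I_t(\cdot,y)$ is the push-forward of $I(\cdot,y)$:
$$\int\varphi(u)I_t(u,y)\,du=\int\varphi(x+tb(x,y))I(x,y)\,dx. \tag{1}$$

Fix a finite set $\mathcal T\supseteq\{1,-1\}$ of strengths. The reversed gradient protocol is $\mathcal T=\{1,-1\}$. We observe
$$Y_t(f)=\int fI_t+\varepsilon W_t(f),\qquad f\in L^2(\mathbb R^d),\quad t\in\mathcal T,$$
where the $W_t$ are independent standard Gaussian white noises.

This noise model fits the distance used in [13]. For square integrable data, let $U_\pm=Y_{\pm1}(x\pm b,y)(1\pm\partial_xb)$ be the two corrected images. Since the two Jacobians sum to $2$, minimizing pointwise over unconstrained $I$ gives
$$\min_I\sum_\pm\|Y_{\pm1}-I_{\pm1}\|_{L^2}^2=\min_I\int\sum_\pm\frac{(U_\pm-I)^2}{1\pm\partial_xb}=\frac12\int(U_+-U_-)^2.$$
The right-hand side is exactly that distance.

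Fix $s,\beta\ge1$, a number $\kappa>0$ with $\kappa\max_{\mathcal T}|t|<1$, and $L\ge2\max\{1,\|1\|_{H^s(\Omega_2)}\}$. Sobolev norms on cubes are the quotient norms from $\mathbb R^d$. We consider Borel functions on $\mathbb R^d$ in the classes
$$\begin{aligned}
\mathcal I&=\{I:\ 0\le I\le L,\ \ I=0\text{ off }\Omega_3,\ \ I\ge1/L\text{ on }\Omega_2,\ \ \|I\|_{H^s(\Omega_2)}\le L\},\\
\mathcal B&=\{b:\ |b|\le L,\ \ b(\cdot,y)\text{ is }\kappa\text{-Lipschitz for all }y,\ \ \|b\|_{H^\beta(\Omega_2)}\le L\}.
\end{aligned}$$
The Lipschitz condition is a strict form of the invertibility constraint in [13]. Outside $\Omega_2$, the image may have edges and empty regions. The minimax risk is
$$\mathcal R_{\mathcal T}=\inf_{\hat I}\ \sup_{I\in\mathcal I,\ b\in\mathcal B}\mathbb E\|\hat I-I\|^2_{L^2(\Omega_1)},$$
and $\mathcal R^{\rm field}_{\mathcal T}$ is defined in the same way with target $b$.

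Throughout, $\varepsilon$ is small, and constants in $\lesssim$ and $\asymp$ depend only on $d,s,\beta,\kappa,L,\mathcal T$. All $I_t$ are uniformly bounded and vanish for $|u|\ge R_0:=3+L\max_{\mathcal T}|t|$. Every test function inserted into $Y_t$ is understood to be cut off to $|u|<R_0$.

Our lower bounds use Assouad's lemma [15, Thm. 2.12] in the following form.

**Lemma 1.** *Let $(I^\omega,b^\omega)\in\mathcal I\times\mathcal B$ for $\omega\in\{0,1\}^J$, and let $E_j\subset\Omega_1$, $j\in J$, be disjoint. Suppose that the target on $E_j$ depends only on $\omega_j$, and that its two versions have squared $L^2(E_j)$ distance at least $\Delta$. Suppose also that $\sum_t\|I_t^\omega-I_t^{\omega'}\|_{L^2}^2\le\varepsilon^2$ whenever $\omega,\omega'$ differ in one coordinate. Then the minimax risk is $\gtrsim|J|\Delta$.*

For $0<\delta\le1$, write $f=O_\delta(A)$ if $|\partial^\nu f|\le C_\nu A\delta^{-|\nu|}$ for every multi-index $\nu$. Interpolation between integer orders gives
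$$f=O_\delta(A)\quad\Longrightarrow\quad\|f\|_{H^p(\Omega_2)}\le C_pA\delta^{-p}\qquad(p\ge0). \tag{2}$$
We fix $I^0\in C_c^\infty(\Omega_3)$ with $0\le I^0\le1$ and $I^0=1$ on $\Omega_2$. The letter $a$ denotes a sufficiently small positive constant.

For upper bounds, fix an even $K\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Let $K_\delta=\delta^{-1}K(\cdot/\delta)$. Let $K_\delta^\perp$ and $\mathbf K_\delta$ be its tensor powers in $d-1$ and $d$ variables. Plancherel's theorem, applied to an extension of $I|_{\Omega_2}$, gives
$$\|\mathbf K_\delta*I-I\|_{L^2(\Omega_1)}\lesssim\delta^s. \tag{3}$$

If $b$ is known, the risk is of the classical order
$$\varepsilon^{4s/(2s+d)}. \tag{4}$$
Indeed, let $\delta=\varepsilon^{2/(2s+d)}$ and define $f$ by $f(x+b(x,y),y)=\mathbf K_\delta((x,y)-z)$. Then $Y_1(f)$ has mean $\mathbf K_\delta*I(z)$ and variance $\lesssim\varepsilon^2\delta^{-d}$. Conversely, apply Lemma 1 with $b=0$, adding to $I^0$ disjoint smooth bumps of width $\delta$ and height $a\delta^s$. In particular, (4) is a lower bound for every $\mathcal R_{\mathcal T}$.

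## 3. Recovering The Field

In this section, we estimate $b$ in a norm that controls local averages of the squared error.

A *cell* is a dyadic cube in $[-3/2,3/2)^{d-1}$ of side at most $1/2$. For a cell $Q$, let $\langle\cdot,\cdot\rangle_Q$ and $\|\cdot\|_Q$ refer to normalized Lebesgue measure on $Q$. Let $\ell_0$ be the largest power of two not exceeding $\varepsilon^{2/(2\beta+d-1)}$, and set
$$r=\varepsilon^{2\beta/(2\beta+d-1)},\qquad\sigma_\ell=\varepsilon\,\ell^{-(d-1)/2}.$$
Then $\ell_0^\beta\asymp\sigma_{\ell_0}\asymp r$. Summing over the cells $Q_0$ of side $\ell_0$, define the norm
$$\|e\|_*^4=\int_{-3/2}^{3/2}\sum_{Q_0}|Q_0|\,\|e(x,\cdot)\|_{Q_0}^4\,dx.$$
It dominates the $L^2(\Omega_{3/2})$ norm up to a constant.

**Theorem 1.** *We have $\mathcal R_{\mathcal T}^{\rm field}\asymp r^2$. Moreover, there is an estimator $\hat b$, based on $Y_{\pm1}$ and taking countably many values in $\mathcal B$, such that $\mathbb E\|\hat b-b\|_*^4\lesssim r^4$ uniformly on $\mathcal I\times\mathcal B$.*

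We prepare the proof with two lemmas. The first fits a polynomial on one cell. Let $\mathcal P$ be the polynomials in $y$ of degree at most $\lfloor\beta\rfloor$, and let $\Pi_Q$ be the orthogonal projection onto $\mathcal P$ in $L^2(Q)$.

**Lemma 2.** *Fix $|x|<3/2$ and write $b=b(x,\cdot)$. For each cell $Q$ of side $\ell$, there is an estimator $\hat q_Q\in\mathcal P$ with*
$$\|\hat q_Q-b\|_Q\lesssim\|b-\Pi_Qb\|_Q+\sigma_\ell Z_Q.$$
*The variables $Z_Q\ge1$ have uniformly bounded moments of every order, and they are independent for disjoint cells.*

*Proof.* By equivalence of norms on $\mathcal P$, we have $|\Pi_Qb|\le L_1$ on $Q$ for a constant $L_1$. Put
$$\Phi(y,p)=\int_{-\infty}^{x+p}I_1(u,y)\,du-\int_{-\infty}^{x-p}I_{-1}(u,y)\,du.$$
This function is nondecreasing and uniformly Lipschitz in $p$. By (1), it vanishes at $p=b(y)$. For almost all $p$ with $|p-b(y)|\le(1-\kappa)/2$, we have $\partial_p\Phi\ge I_1(x+p,y)\ge1/(2L)$. Hence
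$$(p-b)\,\Phi\gtrsim(p-b)^2,\qquad|\Phi|\lesssim|p-b|\qquad\text{for }|p|\le L_1. \tag{5}$$
Write $\Phi_q(y)=\Phi(y,q(y))$.

Take a finite $\varepsilon$-net, in the supremum norm on $Q$, of $\{q\in\mathcal P:|q|\le L_1\text{ on }Q\}$. For $q$ in the net, define $\hat\Phi_q\in\mathcal P$ by
$$|Q|\,\langle\hat\Phi_q,v\rangle_Q=Y_1\bigl(v(y)1_{y\in Q,\,u<x+q(y)}\bigr)-Y_{-1}\bigl(v(y)1_{y\in Q,\,u<x-q(y)}\bigr),\qquad v\in\mathcal P.$$
Then $\hat\Phi_q=\Pi_Q\Phi_q+\sigma_\ell Z(q)$. In an orthonormal basis, each coordinate of $Z$ is a centered Gaussian process with bounded variance. Its increments have variance $\lesssim\|q-q'\|_{L^\infty(Q)}$. The index set is a bounded subset of a space of fixed dimension. By Dudley's entropy bound and Gaussian concentration [6, Ch. 2], all moments of $Z_Q=1+\max_q\|Z(q)\|_Q$ are therefore uniformly bounded. Disjoint cells use independent noise.

Let $\hat q=\hat q_Q$ minimize $\|\hat\Phi_q\|_Q$ over the net, and put $\alpha=\|b-\Pi_Qb\|_Q$. Comparing with the net point nearest to $\Pi_Qb$, and using (5) and $\varepsilon\le\sigma_\ell$, we obtain
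$$\|\Pi_Q\Phi_{\hat q}\|_Q\lesssim\alpha+\sigma_\ell Z_Q.$$
Using (5) again,
$$\begin{aligned}
\|\hat q-b\|_Q^2\lesssim\langle\Phi_{\hat q},\hat q-b\rangle_Q
&=\langle\Pi_Q\Phi_{\hat q},\hat q-b\rangle_Q+\langle\Phi_{\hat q},\Pi_Qb-b\rangle_Q\\
&\lesssim(\alpha+\sigma_\ell Z_Q)\,\|\hat q-b\|_Q.\qquad\square
\end{aligned}$$

We use versions of $\hat\Phi_q$ that are continuous in $x$, and break all ties in a fixed order. This makes the estimators jointly measurable.

The second lemma selects the cell size. It is a form of the Goldenshluger–Lepski rule [8].

**Lemma 3.** *Let finitely many elements $f_\ell$ of a normed space satisfy $\|f_\ell-f\|\le A_\ell+\tau_\ell+\Xi$, where all three terms are nonnegative and $A_\ell$ is nondecreasing in $\ell$. There is an index $\hat\ell$, depending only on the $f_\ell$ and $\tau_\ell$, with*
$$\|f_{\hat\ell}-f\|\le5\min_\ell(A_\ell+\tau_\ell)+5\,\Xi.$$

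*Proof.* Let $\hat\ell$ minimize $\Gamma(\ell)=2\tau_\ell+\max_{\ell'\le\ell}(\|f_\ell-f_{\ell'}\|-2\tau_{\ell'})_+$. We have $\Gamma(\ell)\le2(A_\ell+\tau_\ell+\Xi)$ and $\|f_{\hat\ell}-f_\ell\|\le\Gamma(\hat\ell)+\Gamma(\ell)\le2\Gamma(\ell)$. The triangle inequality gives the claim. $\square$

*Proof of Theorem 1.* We select one cell size for each $x$ and $Q_0$. As in block thresholding [9], this avoids a logarithmic loss.

Let $\ell$ run through $\ell_0,\ell_0/2,\dots$, stopping at the first value with $\sigma_\ell\ge1$. Let $\tilde b_\ell$ and $\Pi_\ell b$ equal $\hat q_Q$ and $\Pi_Qb$ on each cell $Q$ of side $\ell$. Fix $x$ and $Q_0$. Lemma 2 gives
$$\|\tilde b_\ell-b\|_{Q_0}\le C(\alpha_\ell+\sigma_\ell\bar Z_\ell),\qquad\alpha_\ell=\|b-\Pi_\ell b\|_{Q_0}\le L.$$
Here $\bar Z_\ell^2$ is the mean of $N_\ell=(\ell_0/\ell)^{d-1}$ independent variables $Z_Q^2$. The numbers $\alpha_\ell$ are nondecreasing in $\ell$.

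Choose a constant $\zeta$ with $\zeta^2\ge1+\sup\mathbb EZ_Q^2$. If $\bar Z_\ell>\zeta$, then $\bar Z_\ell^2-\mathbb E\bar Z_\ell^2\ge\max\{1,(\bar Z_\ell-\zeta)^2\}$. Thus
$$\mathbb E(\bar Z_\ell-\zeta)_+^4\le\mathbb E(\bar Z_\ell^2-\mathbb E\bar Z_\ell^2)^6\lesssim N_\ell^{-3}.$$
Since $\sigma_\ell^4=\sigma_{\ell_0}^4N_\ell^2$, the variable $\Xi=C\max_\ell\sigma_\ell(\bar Z_\ell-\zeta)_+$ satisfies $\mathbb E\,\Xi^4\lesssim r^4$.

Let $G^2=\sum_\ell\ell^{-2\beta}\alpha_\ell^2$, so that $\alpha_\ell\le G\ell^\beta$. Taking $\ell\asymp\ell_0(1+G)^{-2/(2\beta+d-1)}$ gives
$$\min_\ell(\alpha_\ell+\sigma_\ell)\lesssim r\,(1+G)^{(d-1)/(2\beta+d-1)}\le r\,(1+G)^{1/2}, \tag{6}$$
where we used $d-1\le2\beta$. If this $\ell$ is below the smallest available size, (6) still holds. In that case its middle term is $\gtrsim1$, whereas its left side is bounded.

Lemma 3 with $\tau_\ell=C\zeta\sigma_\ell$ now produces $\tilde b$ with
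$$\mathbb E\|\tilde b-b\|_{Q_0}^4\lesssim r^4(1+G^2).$$

It remains to integrate $G^2$. Let $k=\lfloor\beta\rfloor+1$ and $f\in H^\beta(\mathbb R^{d-1})$. Splitting $f$ at frequency $1/\ell$ and applying the Bramble–Hilbert lemma to the low frequencies gives, on the union of the cells,
$$\|f-\Pi_\ell f\|_{L^2}^2\lesssim\int\min\{1,\ell|\xi|\}^{2k}\,|\mathcal Ff(\xi)|^2\,d\xi,$$
where $\mathcal F$ is the Fourier transform. Since $k>\beta$, summation over dyadic $\ell$ yields $\sum_\ell\ell^{-2\beta}\|f-\Pi_\ell f\|_{L^2}^2\lesssim\|f\|_{H^\beta}^2$. Apply this to the slices of an extension of $b|_{\Omega_2}$. We obtain $\int\sum_{Q_0}|Q_0|G^2\,dx\lesssim1$, and hence $\mathbb E\|\tilde b-b\|_*^4\lesssim r^4$.

Finally, fix a sequence that is dense in $\mathcal B$ for $\|\cdot\|_*$. Let $\hat b$ be its first term whose distance to $\tilde b$ is within $\varepsilon$ of the infimum. Then
$$\|\hat b-b\|_*\le2\|\tilde b-b\|_*+\varepsilon, \tag{7}$$
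which proves the upper bounds.

For the lower bound, fix $\theta\in C_c^\infty(-1,1)$ and a nonzero $\chi\in C_c^\infty((0,1)^{d-1})$. Let both take values in $[0,1]$, with $\theta=1$ on $[-1/2,1/2]$. Let $J\subset\mathbb Z^{d-1}$ index the tubes $E_j=(-1,1)\times\delta(j+(0,1)^{d-1})$ contained in $\Omega_1$, so that $|J|\asymp\delta^{1-d}$. Define
$$\lambda(y)=\eta\sum_{j\in J}\omega_j\,\chi(y/\delta-j). \tag{8}$$
Take $\delta=\ell_0$, $\eta=a\delta^\beta$, $I=I^0$, and $b=\theta(x)\lambda(y)$. By (2), $b\in\mathcal B$. Changing $\omega_j$ changes each $I_t$ by $O(\eta)$, and only on $E_j$. Since $\eta^2\delta^{d-1}\le a^2\varepsilon^2$, Lemma 1 applies with $\Delta\asymp\eta^2\delta^{d-1}$. It gives $\mathcal R_{\mathcal T}^{\rm field}\gtrsim r^2$. $\square$

## 4. Recovering The Image

In this section, we prove our main result.

**Theorem 2.** *Let $d\in\{2,3\}$ and $s,\beta\ge1$. For the reversed gradient protocol,*
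$$\mathcal R_{\{1,-1\}}\asymp\varepsilon^{4s/(2s+D)},\qquad D=d+(3-2\beta)_+.$$
*In particular, the rate (4) is attainable if and only if $\beta\ge3/2$.*

We divide the proof into three lemmas. The first two are stated for general $\mathcal T$, as they are used again in Section 5.

### 4.1. A Correction Insensitive To Field Errors

Consider one column, a test function $\psi\in C_c^\infty(\mathbb R)$, and a $\kappa$-Lipschitz approximation $c$ of $b$. Put $S_t(x)=x+tc(x)$ and $T_t(x)=x+tb(x)$. By (1), we can estimate $\int\psi I$ if we find functions $\varphi_t$ with $\sum_t\varphi_t\circ T_t\approx\psi$.

For $n\ge2$, we call $v_t\in C_c^\infty(\mathbb R)$, $t\in\mathcal T$, *weights of order $n$* if
$$\sum_tv_t=\psi^{(n-1)},\qquad\sum_tt^iv_t=0\quad(1\le i\le n-1). \tag{9}$$
Given such weights, let $\varphi_t$ be the function that vanishes near $-\infty$ and satisfies $\varphi_t^{(n-1)}\circ S_t=v_t$.

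**Lemma 4.** *For weights of order $n$,*
$$\int\Bigl|\sum_t\varphi_t(T_t(x))-\psi(x)\Bigr|\,dx\lesssim\sum_t\int|v_t'|\,|b-c|^n\,dx.$$

The bound involves no derivative of $b-c$, and only its values on the supports of the weights.

*Proof.* The function $R(x,p)=\sum_t\varphi_t(x+tp)-\psi(x)$ is of class $C^{n-1}$. By (9), its derivatives of order $n-1$ vanish on the graph $p=c(x)$. Its derivatives of lower order vanish on that graph for very negative $x$. Integrating along the graph, and descending in the order, shows that they vanish on the whole graph.

Now expand each $\varphi_t$ about $S_t(x)$ to order $n-1$ and evaluate at $T_t(x)$. By the preceding paragraph, the Taylor polynomials sum to $\psi(x)$. Substituting $u=S_t(\xi)$ in the integral remainders gives
$$R(x,b(x))=\frac1{(n-1)!}\sum_t\int_x^{S_t^{-1}(T_t(x))}v_t'(\xi)\,\bigl(T_t(x)-S_t(\xi)\bigr)^{n-1}\,d\xi.$$
Both $S_t$ and $T_t$ are increasing. For $\xi$ between the limits of integration, the numbers $T_t(x)-S_t(\xi)$ and $T_t(\xi)-T_t(x)$ therefore have the same sign. Their sum is $t(b-c)(\xi)$. Hence
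$$|T_t(x)-S_t(\xi)|\le\bigl(|t|\,|b-c|(\xi)-(1-|t|\kappa)|x-\xi|\bigr)_+.$$
Insert this bound and integrate first in $x$. $\square$

We now construct the estimator. Adding and subtracting $\varepsilon$ times an independent white noise splits each $Y_t$ into independent observations $Y_t'$ and $Y_t''$ of noise level $\sqrt2\,\varepsilon$. Let $\hat b\in\mathcal B$ be a countably valued estimator computed from $Y'$, and put $e=b-\hat b$.

Let $\delta\le1/8$ and $z=(z_1,z')\in\Omega_1$. In column $y$, take $\psi=K_\delta(\cdot-z_1)$ and $c=\hat b(\cdot,y)$. Choose weights of order $n$ with
$$\operatorname{supp}v_t\subset[z_1-\delta,z_1+\delta],\qquad|v_t'|\lesssim\delta^{-n-1}. \tag{10}$$
Denote the resulting functions by $\varphi_t^{z_1,y}$, and set
$$\hat I(z)=\sum_tY_t''\bigl(\varphi_t^{z_1,y}(u)\,K_\delta^\perp(y-z')\bigr). \tag{11}$$
Averaging over the auxiliary noise removes the randomization and does not increase the risk. Let $M_\delta f(z)$ denote the mean of $f$ over $z+\Omega_\delta$.

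**Lemma 5.** *The estimator (11) satisfies*
$$\mathbb E\|\hat I-I\|_{L^2(\Omega_1)}^2\lesssim\delta^{2s}+\delta^{-2n}\,\mathbb E\bigl\|M_\delta(|e|^n)\bigr\|_{L^2(\Omega_1)}^2+\varepsilon^2\delta^{1-d}\,\mathbb EV,$$
*where*
$$V=\sum_t\int_{-1}^1\int_{(-3/2,3/2)^{d-1}}\|\varphi_t^{z_1,y}\|_{L^2(-R_0,R_0)}^2\,dy\,dz_1.$$
*If $n=2$, $\delta\gtrsim\ell_0$, and $\hat b$ comes from Theorem 1, the middle term is $\lesssim\delta^{-4}r^4$.*

*Proof.* Condition on $Y'$. By (1), Lemma 4, (10), and $0\le I\le L$, the mean of $\hat I(z)$ differs from $\mathbf K_\delta*I(z)$ by at most $C\delta^{-n}M_\delta(|e|^n)(z)$. The variance of $\hat I(z)$ is
$$2\varepsilon^2\sum_t\int K_\delta^\perp(y-z')^2\,\|\varphi_t^{z_1,y}\|_{L^2(-R_0,R_0)}^2\,dy.$$
Integrating in $z$ and using (3) proves the first claim.

For the second, put $\bar e(x,y)=\|e(x,\cdot)\|_{Q_0}$ for $y\in Q_0$, and let $\bar e$ vanish off $\Omega_{3/2}$. Covering the averaging cube by whole cells gives $M_\delta(e^2)\lesssim M_{C\delta}(\bar e^2)$. Averaging is bounded on $L^2$, so $\|M_\delta(e^2)\|_{L^2(\Omega_1)}^2\lesssim\int\bar e^4=\|e\|_*^4$. $\square$

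For two acquisitions, the weights of order two are $v_{\pm1}=\psi'/2$. They give
$$\varphi_{\pm1}(x\pm c(x))=\tfrac12\psi(x)\pm\tfrac12\int_{-\infty}^x\psi'c'. \tag{12}$$
Let $U_\pm$ be the data corrected with $\hat b$. Integration by parts shows that (11) is the convolution of $\mathbf K_\delta$ with the distribution
$$\frac{U_++U_-}2-\frac12\,\partial_x\Bigl(\partial_x\hat b\int_x^\infty(U_+-U_-)\Bigr). \tag{13}$$
The first term is the conventional average. The second uses the residual of the distance in [13] to cancel the first-order effect of the error in $\hat b$.

### 4.2. Images That Cannot Be Distinguished

**Lemma 6.** *If $1\le\beta\le3/2$, then $\mathcal R_{\{1,-1\}}\gtrsim\varepsilon^{4s/(2s+D)}$ with $D=d+3-2\beta$.*

*Proof.* Set
$$\delta=\varepsilon^{2/(2s+D)},\qquad A=a\delta^\beta,\qquad\eta=a\delta^{s+2-\beta}.$$
Since $s\ge1\ge2\beta-2$, we have $\eta\le A\le a\delta$. Take $\theta$, $\lambda$, and $E_j$ as in (8). Let
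$$g(m)=A\,\theta(4m)\sin(m/\delta),\qquad n_\pm(m,y)=m\mp\theta(m)\lambda(y).$$
The function $g$ is supported in $(-1/4,1/4)$, so $g(n_\pm)=g(m\mp\lambda)$. Define
$$X=m+\tfrac12\bigl(g(m-\lambda)-g(m+\lambda)\bigr),\qquad B=-\theta(m)\lambda+\tfrac12\bigl(g(m-\lambda)+g(m+\lambda)\bigr).$$
These functions satisfy the exact identities
$$X\pm B=n_\pm\pm g(n_\pm). \tag{14}$$

*Admissibility.* We have $g=O_\delta(A)$ and $\lambda=O_\delta(\eta)$, with $\eta\le\min\{A,\delta\}$. Thus $B=O_\delta(A)$, and
$$X-m=-\frac\lambda2\int_{-1}^1g'(m+\tau\lambda)\,d\tau=O_\delta(A\eta/\delta)=O_\delta(a^2\delta^{s+1}).$$
Therefore $X(\cdot,y)$ is a diffeomorphism, equal to the identity for $|m|\ge1/2$. The inverse function theorem in the variables $(m,y)/\delta$ shows that its inverse $H(\cdot,y)$ satisfies $H-x=O_\delta(a^2\delta^{s+1})$.

In each column, let $I$ be the push-forward of $I^0$ by $X$, and let $b(x,y)=B(H(x,y),y)$. Then $I=\partial_xH$ on $\Omega_2$, and $I=I^0$ off $\Omega_1$. Moreover,
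$$I-I^0=O_\delta(a^2\delta^s),\qquad b=O_\delta(a\delta^\beta).$$
By (2) and $\beta\ge1$, the pair $(I,b)$ lies in $\mathcal I\times\mathcal B$ for small $a$.

*Closeness of the data.* By (14), $I_{\pm1}$ is obtained by pushing $I^0$ forward first by $n_\pm$ and then by $\mathrm{id}\pm g$. The first map changes $I^0$ by $O(\lambda(y))$, and only on $(-1,1)$. The second does not depend on $\omega$, preserves $(-1,1)$, and has derivative at least $1/2$. Changing $\omega_j$ therefore changes $I_{\pm1}$ by $O(\eta)$, and only on $E_j$. The squared $L^2$ norm of the change is
$$\lesssim\eta^2\delta^{d-1}=a^2\delta^{2s+D}=a^2\varepsilon^2.$$

*Separation of the images.* If $\omega_j=0$, then $I=1$ on $E_j$. For $|m|\le1/16$, we have
$$\partial_mX-1=\frac A\delta\,\sin(m/\delta)\,\sin(\lambda/\delta).$$
Consequently, in every column of $\Omega_1$,
$$\int_{-1}^1(I-1)^2\,dx=\int_{-1}^1\frac{(\partial_mX-1)^2}{\partial_mX}\,dm\gtrsim\frac{A^2\lambda^2}{\delta^4}.$$
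Lemma 1 applies with $\Delta\gtrsim a^4\delta^{2s+d-1}$ and $|J|\asymp\delta^{1-d}$. It gives the lower bound $\delta^{2s}$. $\square$

*Proof of Theorem 2.* The lower bound follows from Lemma 6 for $\beta\le3/2$ and from (4) otherwise. Since $\mathcal B$ shrinks as $\beta$ grows, it suffices to prove the upper bound for $\beta\le3/2$.

Use (11) with $v_{\pm1}=\psi'/2$, the estimator of Theorem 1, and $\delta=\varepsilon^{2/(2s+D)}$. We have $\delta\gtrsim\ell_0$, because
$$2s+D-(2\beta+d-1)=2(s+2-2\beta)\ge0.$$

By (12), $\varphi_{\pm1}$ vanishes to the left of an interval of length at most $4\delta$, and is $O(1/\delta)$ on that interval. To the right of it, $\varphi_{\pm1}$ equals
$$\pm\tfrac12\int\psi'c'=\mp\tfrac12\bigl(K_\delta''*\hat b(\cdot,y)\bigr)(z_1).$$
The Fourier multiplier of $K_\delta''$ is bounded by $C\delta^{\beta-2}|\xi|^\beta$. Since $\hat b\in\mathcal B$, it follows that
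$$V\lesssim\delta^{-1}+\delta^{2\beta-4}\lesssim\delta^{2\beta-4}.$$
Lemma 5 therefore bounds the risk by a constant times
$$\delta^{2s}+\delta^{-4}r^4+\varepsilon^2\delta^{-D}.$$
The last term equals $\delta^{2s}$. The middle term is at most $\delta^{2s}$, because
$$2\beta(2s+D)-(s+2)(2\beta+d-1)=(2\beta+1-d)(s+2-2\beta)\ge0.\qquad\square$$

## 5. Additional Acquisitions

The extra variance in Theorem 2 comes from the constant tails of $\varphi_{\pm1}$, which collect noise from the rest of the column. In this section, we use further acquisitions to remove these tails. The added strengths are arbitrary, subject to $\kappa|t|<1$. In particular, all added images may be more distorted than the original pair.

**Theorem 3.** *We have $\mathcal R_{\mathcal T}\asymp\varepsilon^{4s/(2s+d)}$ in each of the following cases:*

1. *$d=2$, $|\mathcal T|\ge3$, and $(2\beta-1)s\ge2$;*
2. *$d=3$, $|\mathcal T|\ge3$, and $(\beta-1)(s+1)\ge1$;*
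3. *$d=3$, $|\mathcal T|\ge6$, and $s>3$, for every $\beta\ge1$.*

We again use two lemmas. The first combines the determinant formula for biorthogonal functions with polynomial extrapolation to $t=0$.

**Lemma 7.** *If $|\mathcal T|\ge n(n+1)/2$, there are weights of order $n$ satisfying (10) such that each $\varphi_t$ is supported in $S_t([z_1-\delta,z_1+\delta])$. For these weights, $V\lesssim\delta^{-1}$.*

*Proof.* Replacing $c$ by $(c(z_1+\delta\,\cdot)-c(z_1))/\delta$ reduces the construction to $\delta=1$, $z_1=0$, $c(0)=0$, and $\psi=K$. For $t\in\mathbb R$, put
$$\mu_{ik}(t)=\int K^{(k)}(x)\,S_t(x)^i\,S_t'(x)\,dx.$$
This is a polynomial in $t$ of degree at most $i+1$. Its coefficients are bounded uniformly in $c$. Define
$$P(t,x)=\frac1{\prod_{i=0}^{n-2}(-1)^i\,i!}\,\det\begin{pmatrix}
\mu_{0,0}(t)&\cdots&\mu_{0,n-1}(t)\\
\vdots&&\vdots\\
\mu_{n-2,0}(t)&\cdots&\mu_{n-2,n-1}(t)\\
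K(x)&\cdots&K^{(n-1)}(x)
\end{pmatrix}.$$
The degree of $P$ in $t$ is at most $n(n-1)/2$. Integration by parts gives $\mu_{ik}(0)=0$ for $k>i$ and $\mu_{ii}(0)=(-1)^ii!$. Hence $P(0,\cdot)=K^{(n-1)}$. Also,
$$\int P(t,x)\,S_t(x)^i\,S_t'(x)\,dx=0\qquad(0\le i\le n-2), \tag{15}$$
since the integrated determinant has two equal rows.

By Lagrange interpolation, there are numbers $w_t$ with $\sum_{t\in\mathcal T}w_tp(t)=p(0)$ for all polynomials $p$ of degree less than $|\mathcal T|$. Set $v_t=w_tP(t,\cdot)$. For $i\le n-1$, the degree of $t^iP$ is at most $n(n+1)/2-1$, so (9) holds.

By (15), the moments of orders $0,\dots,n-2$ of $v_t\circ S_t^{-1}$ vanish. Its $(n-1)$-fold primitive $\varphi_t$ is therefore supported in $S_t([-1,1])$. Scaling back gives (10). It also gives $|\varphi_t|\lesssim1/\delta$ on a support of length at most $4\delta$, which proves the bound on $V$. $\square$

For weights of order three, we need to control a higher power of the field error.

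**Lemma 8.** *Let $d=3$, $\beta=1$, and $\gamma>0$. There is a countably valued estimator $\hat b\in\mathcal B$ with $\mathbb E\|\hat b-b\|_{L^4(\Omega_{3/2})}^6\le C_\gamma\,\varepsilon^{3-6\gamma}$.*

*Proof.* We select pointwise among the estimators $\tilde b_\ell$ of Section 3. Let $G(x,\cdot)$ now be the maximal function of $|\nabla_yb(x,\cdot)|$ over cells. The maximal inequality gives $\|G\|_{L^2(\Omega_{3/2})}\lesssim1$.

Let $Q\ni y$ be the cell of side $\ell$, and let $b_Q$ be the mean of $b(x,\cdot)$ on $Q$. In two variables, the Sobolev–Poincaré inequality bounds $\|b-b_Q\|_Q$ by $C\ell$ times the mean of $|\nabla_yb|$ on $Q$. Telescoping over the smaller cells containing $y$ then gives, almost everywhere,
$$\|b-b_Q\|_Q+|b(x,y)-b_Q|\lesssim\min\{\ell G(x,y),1\}.$$
By Lemma 2 and equivalence of norms on $\mathcal P$,
$$|\tilde b_\ell-b|(x,y)\le C\bigl(\min\{\ell G(x,y),1\}+\sigma_\ell Z_Q\bigr).$$

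Apply Lemma 3 with $\tau_\ell=C\varepsilon^{-\gamma}\sigma_\ell$ and $\Xi=C\max_\ell\sigma_\ell(Z_Q-\varepsilon^{-\gamma})_+$. There are $O(\log(1/\varepsilon))$ sizes, all $\sigma_\ell\le2$, and all moments of $Z_Q$ are bounded. Hence $\mathbb E\,\Xi^6\le C_\gamma\varepsilon^3$. Choosing $\ell$ as in (6), we see that the selected estimator satisfies
$$|\tilde b-b|\lesssim\varepsilon^{1/2-\gamma}(1+G)^{1/2}+\Xi.$$
Take $L^4$ norms and then sixth moments. Finally, pass to $\hat b\in\mathcal B$ as in (7), using the $L^4$ norm. $\square$

*Proof of Theorem 3.* The lower bound is (4). By Theorem 2, we may assume $\beta\le3/2$. Take $\delta=\varepsilon^{2/(2s+d)}$, so that $\delta\gtrsim\ell_0$, and use the weights of Lemma 7. The first and last terms in Lemma 5 are then $\lesssim\delta^{2s}$.

In cases 1 and 2, take $n=2$ and the estimator of Theorem 1. The middle term is $\lesssim\delta^{-4}r^4$. This is at most $\delta^{2s}$ when
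$$2\beta(2s+d)\ge(s+2)(2\beta+d-1).$$
For $d=2$ and $d=3$, this inequality is the stated condition.

In case 3, it suffices to treat $\beta=1$. Take $n=3$ and the estimator of Lemma 8. By Jensen's inequality,
$$\bigl(M_\delta(|e|^3)\bigr)^2\le\bigl(M_\delta(e^4)\bigr)^{3/2}\lesssim\delta^{-3/2}\,\|e\|_{L^4(\Omega_{3/2})}^2\,M_\delta(e^4).$$
The middle term is therefore at most $C_\gamma\delta^{-15/2}\varepsilon^{3-6\gamma}$. Since $\varepsilon=\delta^{s+3/2}$, it is $\lesssim\varepsilon^2\delta^{-3}=\delta^{2s}$ whenever $(1-6\gamma)(s+3/2)\ge9/2$. For $s>3$, this holds with a small $\gamma>0$. $\square$

## 6. Summary And Conclusion

We have determined the minimax rates for both the field and the image in the reversed gradient model, for all $s,\beta\ge1$ in two and three dimensions. The field is recovered at the rate of a problem with one dimension fewer. For $H^1$ fields, the image is recovered at the rate of a problem with one dimension more, and no algorithm can improve on this. The loss decreases as the field becomes smoother and vanishes at $H^{3/2}$. The optimal estimator smooths (13), whose extra term requires one integration of the residual along each column.

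Additional distortion strengths remove the loss in the ranges of Theorem 3. We have not shown that these ranges are maximal. In particular, it remains open whether three acquisitions suffice for $H^1$ fields in 3D.

The lower bounds also apply to voxel averages and Fourier samples of the $Y_t$, since these are functions of the data. The upper bounds are proved for the continuous Gaussian model with known class parameters. The projection step (7) is not an efficient algorithm, and we have not tested (13) numerically. Since Lemma 4 holds for any strictly feasible field estimate, a natural next step is to combine (13) with the fast solvers of [10, 13].
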